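\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the $c/\mu$-Rule for Group-Server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a queue with Poisson arrivals and $K$ groups of
exponential servers that can be switched on and off. The holding cost is
increasing and convex, and a working server of speed $\mu$ costs $c$ per
unit of time. Xia, Zhang, Li, and Glynn showed that an index policy
minimizes the average cost, and that under scale economies this policy
is a multi-threshold policy that uses the groups in the order of
$c/\mu$. We give an elementary proof of these results from one scalar
recursion. A telescoping sum shows that its solution tends to infinity
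and yields an optimal policy. The solution is strictly increasing
because, if it once failed to rise, it could never rise again. The proof
needs no value iteration, discounting, truncation, or existence theorem
for Markov decision processes, and it identifies all optimal policies.
\end{abstract}

\section{Introduction}\label{sec_intro}
Many service systems draw on several kinds of servers. A data center
owns machines of different generations, and a call center employs teams
with different skills and wages. Using more servers shortens the queue
and raises the running cost, so the operator has to decide which servers
to use at each level of congestion.

The \emph{group-server queue} models this decision. Xia, Zhang, Li, and
Glynn \cite{Xia18} showed that, with $n$ customers present, the servers
should be ranked by an index $c-\mu G(n)$, where $G(n)$ increases with
$n$. Their main result is the \emph{$c/\mu$-rule}. If faster servers are
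also cheaper per job, then the ranking is that of $c/\mu$, and each
group is used from some threshold on. Our purpose is to prove this
result in a simpler way.

\subsection{Related Research}
The proof in \cite{Xia18} has two parts. The index form comes from the
performance difference formula of sensitivity-based optimization
\cite{Cao07}. The monotonicity of $G$ comes from uniformization and
value iteration. The iterates are shown to be increasing, by a case
analysis, and convex, by redistributing servers between the actions of
neighboring states. The convergence of value iteration is then invoked
on an infinite state space with unbounded costs. The existence of an
optimal policy is taken for granted. Xia, Guo, and Cao \cite{Xia20}
later proved existence by a compactness argument, for classes of ergodic
policies that satisfy a uniform convergence condition. The model is also
treated in the journal article \cite{Xia22}, whose full text we have not
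consulted; our comparisons and theorem numbers refer to \cite{Xia18}.
Related threshold results for heterogeneous servers are due to Akgun,
Down, and Righter \cite{Akgun14}, and Long et al.\ \cite{Long24} study a
generalized $c/\mu$-rule in a fluid limit.

A second line of research is \emph{service rate control}, which goes
back to Crabill \cite{Crabill72}. Stidham and Weber \cite{Stidham89}
prove monotonicity of optimal rates from the left-skip-free structure of
the queue. The work closest to ours in method is that of George and
Harrison \cite{George01}. For a single server with a fixed set of rates,
they write the optimality equation as a recursion whose only unknown is
the optimal average cost. Our recursion (\ref{eq_rec}) is theirs, with a
state-dependent action set. Similar recursions, and monotonicity results
drawn from them, appear in the pricing of queues \cite{Ata06,Low74}.

The single-server theorems do not cover the present model, in which at
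most $n$ servers can work at state $n$. They require only a
nondecreasing holding cost, and under that hypothesis alone our $G$ need
not be monotone (see Example~2).

\subsection{Our Contributions}
The structural results are due to \cite{Xia18}. We give a new proof of
Theorems 2--10 of that paper, and use none of its lemmas. The
simplification comes from two observations.

\begin{itemize}
\item Optimality: Run the recursion at the \emph{infimum} of the average
costs. A finite telescoping sum shows that the solution is nonnegative,
and the same sum then shows that the index policy attains the infimum.
Thus existence needs no separate theory.

\item Monotonicity: The gain from the $n$th best server falls with $n$,
while the holding cost of the $n$th customer rises. Subtracting two
consecutive equations of the recursion therefore shows that a decrease
of $G$ would continue forever. This replaces the whole value iteration
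argument. It also shows that the first threshold equals $1$, which has a
separate proof in \cite{Xia18}.
\end{itemize}

The argument gives strict monotonicity. This lets us describe the ties
that must be allowed in the necessary conditions of \cite{Xia18}.

\subsection{Paper Organization}
Section~\ref{sec_model} sets up the problem. Section~\ref{sec_structure}
proves the monotonicity of $G$ and the optimality of index policies, and
Section~\ref{sec_rule} deduces the $c/\mu$-rule.
Section~\ref{sec_examples} gives two examples that can be checked by
hand. Section~\ref{sec_conclusion} concludes.

\section{Optimization Problem in Group-Server Queues}\label{sec_model}
Customers join an unlimited queue in a Poisson stream of rate
$\lambda>0$. For $k=1,\dots,K$, group $k$ consists of $M_k\ge1$
exponential servers, each with service rate $\mu_k>0$ and operating cost
rate $c_k\ge0$. Identical groups are merged, so the pairs $(\mu_k,c_k)$
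are distinct. Switching servers and moving customers between them are
free. We write $\bm\mu$ and $\bm c$ for the column vectors of these
rates, and put
\[
S:=\sum_k M_k\mu_k,\qquad C:=\sum_k M_kc_k,\qquad \rho:=\lambda/S .
\]

The state $n\in\{0,1,2,\dots\}$ is the number of customers present. An
action is a row vector $\bm m$ that lists the number of working servers
in each group. Switching off a server that has no customer leaves the
dynamics unchanged and does not raise the cost. We may therefore take
the action set at state $n$ to be
\[
\mathbb M_n:=\Big\{\bm m\in\mathbb Z^K:\ 0\le m_k\le M_k,\
\sum_k m_k\le n\Big\}.
\]
As in \cite{Xia18}, a policy $d$ chooses an action
$d(n)=(d(n,1),\dots,d(n,K))\in\mathbb M_n$ for each $n$. Its service
rate and cost rate are
\[
r(n):=d(n)\bm\mu,\qquad f(n):=h(n)+d(n)\bm c,
\]
where $h$ is the holding cost. With $n_t$ the state at time $t$, let
\[
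\eta^d:=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T f(n_t)\,\mathrm dt,
\qquad \eta^*:=\inf_d\eta^d .
\]
A policy is \emph{optimal} if $\eta^d=\eta^*$.

\begin{assumption}\label{ass1}
The function $h$ is nondecreasing and convex, and $h(n)\to\infty$. Some
policy has finite average cost.
\end{assumption}

The last condition only excludes the case in which there is nothing to
optimize. Since $f\ge h(0)$, it makes $\eta^*$ finite.

From probability we need only the standard limit theory of Markov chains
\cite[Chapter~3]{Norris97}, applied to a birth-death process with birth
rate $\lambda$ and death rates $r(n)\le S$. If this process has no
stationary distribution, then $\mathbb P(n_t\le N)\to0$ for every $N$,
and so $\eta^d=\infty$. Otherwise we call $d$ \emph{stable}. The
stationary distribution $\pi$ is then unique, and its support is
$\{n\ge\ell\}$, where $\ell$ is the last state with $r(\ell)=0$.
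Moreover,
\begin{equation}\label{eq_balance}
r(n+1)\pi(n+1)=\lambda\pi(n),\qquad \eta^d=\sum_n\pi(n)f(n).
\end{equation}
(The second formula holds for unbounded $f$ and any initial state $i$,
because $\mathbb P(n_t=n)$ tends to $\pi(n)$ and, for $n\ge\ell$, is at
most $\pi(n)/\pi(\max\{i,\ell\})$.) In particular, every stable policy
satisfies
\begin{equation}\label{eq_rho}
\pi(n+1)\ge\rho\,\pi(n).
\end{equation}
A stable policy exists by Assumption~\ref{ass1}, so $\rho<1$.

For a policy of finite cost, the \emph{performance potential} $g$ solves
the Poisson equation. Its differences $G^d(n):=g(n)-g(n-1)$, $n\ge1$,
are called \emph{perturbation realization factors} in \cite{Xia18}. In
terms of them, the Poisson equation reads
\begin{equation}\label{eq_poisson}
\lambda G^d(n+1)=\eta^d-f(n)+r(n)G^d(n),\qquad n\ge0 .
\end{equation}
Here $r(0)=0$, and we set $G^d(0):=0$. This equation determines $G^d$,
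and we take it as the definition.

\section{Optimal Policy Structure}\label{sec_structure}
We begin with a static problem. If a service completion is worth $x$,
then the best net gain available with $n$ customers is
\begin{equation}\label{eq_phi}
\phi_n(x):=\max_{\bm m\in\mathbb M_n}\ \sum_k m_k(\mu_kx-c_k).
\end{equation}
This is the problem of choosing at most $n$ numbers from a list so that
their sum is largest. Its solutions are exactly the actions given by the
\emph{index rule}: switch on the servers whose index $c_k-\mu_kx$ is
negative, most negative first, until $n$ are on or none is left. Equal
indices may be taken in any order, and servers of index zero may fill
any remaining places. All other servers stay off. Given a sequence $G$,
we call $d$ an \emph{index policy for $G$} if $d(n)$ attains
$\phi_n(G(n))$ for every $n$.

List the numbers $(\mu_kx-c_k)^+$, one for each server, as
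$a_1(x)\ge a_2(x)\ge\cdots$, and continue the list with zeros. Then
\begin{equation}\label{eq_a}
\phi_n(x)=a_1(x)+\dots+a_n(x),\qquad 0\le\phi_n(x)\le Sx^+ .
\end{equation}
Each $a_j$, and hence each $\phi_n$, is continuous and nondecreasing in
$x$.

For a real number $z$, a trial value of the average cost, define
$G_z(0):=0$ and
\begin{equation}\label{eq_rec}
\boxed{\ \lambda G_z(n+1)=z-h(n)+\phi_n\big(G_z(n)\big),\qquad n\ge0.\ }
\end{equation}
Each $G_z(n)$ is continuous in $z$. We write $G^*:=G_{\eta^*}$. This
definition does not presuppose an optimal policy. For any policy $d$,
let
\[
\delta_z^d(n):=\phi_n\big(G_z(n)\big)-\big[r(n)G_z(n)-d(n)\bm c\big]\ \ge0 .
\]
Thus $\delta^d_z\equiv0$ exactly when $d$ is an index policy for $G_z$.

\begin{lemma}\label{lem_sum}
For every stable policy $d$, every $z$, and every $N\ge0$,
\begin{equation}\label{eq_sum}
\lambda\pi(N)G_z(N+1)=\sum_{n=0}^N\pi(n)\big[z-f(n)+\delta^d_z(n)\big].
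\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq_rec}), the bracket equals $\lambda G_z(n+1)-r(n)G_z(n)$.
Since $r(0)=0$ and $\pi(n)r(n)=\lambda\pi(n-1)$ for $n\ge1$, the sum
telescopes.
\end{proof}

We use this identity twice, first to bound $G_z$ and then to bound the
cost.

\begin{lemma}\label{lem_exist}
Let $z\ge\eta^*$. Then $G_z\ge0$ and $G_z(n)\to\infty$. Every index
policy $d$ for $G_z$ uses all servers for all large $n$, and satisfies
$\eta^d\le z$. In particular, every index policy for $G^*$ is optimal.
\end{lemma}
\begin{proof}
A negative term of $G_z$ is followed only by negative terms. Indeed, if
$G_z(n+1)<0$, then $z<h(n)$ by (\ref{eq_a}) and (\ref{eq_rec}), and
$\lambda G_z(n+2)=z-h(n+1)<0$.

If $z>\eta^*$, apply (\ref{eq_sum}) to a policy of cost less than $z$.
The right side is positive for all large $N$, so $G_z$ has no negative
term. By continuity, the same holds at $z=\eta^*$. Hence
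\[
S\,G_z(n)\ge\phi_n\big(G_z(n)\big)\ge h(n)-z\longrightarrow\infty .
\]

For large $n$ all indices are therefore negative, and an index policy
$d$ uses all servers. It is stable because $\rho<1$. For this policy,
(\ref{eq_sum}) gives $\sum_{n\le N}\pi(n)[z-f(n)]\ge0$. Letting
$N\to\infty$ gives $\eta^d\le z$.
\end{proof}

The next theorem is the source of all the monotone structure.

\begin{theorem}\label{thm_mono}
We have $\ \min_k c_k/\mu_k<G^*(1)<G^*(2)<\cdots$.
\end{theorem}
\begin{proof}
Write $G=G^*$. For $n\ge1$, let
\[
u(n):=a_n\big(G(n)\big)-\big[h(n)-h(n-1)\big].
\]
Subtracting consecutive equations in (\ref{eq_rec}) and using
$\phi_n=\phi_{n-1}+a_n$, we obtain
\begin{equation}\label{eq_step}
\lambda\big[G(n+1)-G(n)\big]
=u(n)+\Big\{\phi_{n-1}\big(G(n)\big)-\phi_{n-1}\big(G(n-1)\big)\Big\}.
\end{equation}
Suppose that $G(n+1)\le G(n)$ for some $n\ge1$, and take the first such
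$n$. The term in braces is nonnegative, because either $G(n)>G(n-1)$, or
$n=1$ and $\phi_0=0$. Thus
\begin{equation}\label{eq_trap}
G(n+1)\le G(n)\quad\text{and}\quad u(n)\le0 .
\end{equation}

Whenever (\ref{eq_trap}) holds at $n$, it holds at $n+1$. Indeed,
\[
a_{n+1}\big(G(n+1)\big)\le a_n\big(G(n+1)\big)\le a_n\big(G(n)\big),
\]
so the convexity of $h$ gives $u(n+1)\le u(n)\le0$. Both terms on the
right of (\ref{eq_step}) are then nonpositive at $n+1$, and so
$G(n+2)\le G(n+1)$. It follows that $G$ is bounded above, contrary to
Lemma~\ref{lem_exist}.

Finally, (\ref{eq_step}) at $n=1$ now gives $a_1(G(1))\ge u(1)>0$. Hence
$\mu_kG(1)>c_k$ for some $k$.
\end{proof}

Lemma~\ref{lem_exist} and Theorem~\ref{thm_mono} are all that is needed
to show that the $c/\mu$-rule is optimal. To obtain a \emph{necessary
and sufficient} condition, we let $N\to\infty$ in (\ref{eq_sum}). The
result is a case of the performance difference formula \cite{Cao07}.

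\begin{lemma}\label{lem_diff}
Let $d$ be an index policy for $G_z$ with $\eta^d=z$. If $d'$ has finite
cost and stationary distribution $\pi'$, then
\[
\eta^{d'}-z=\sum_n\pi'(n)\,\delta^{d'}_z(n).
\]
\end{lemma}
\begin{proof}
By (\ref{eq_sum}) for $d'$, it suffices to show that
$\pi'(N)G_z(N+1)\to0$. Lemma~\ref{lem_exist} applies, since
$z=\eta^d\ge\eta^*$. Take $N$ so large that $h(N)\ge z$ and $d$ uses all
servers from state $N$ on. Then $\pi(N+j)=\rho^j\pi(N)>0$. Since
$\sum_n\pi(n)[z-f(n)]=0$, identity (\ref{eq_sum}) for $d$ becomes
\[
\lambda G_z(N+1)=\sum_{j\ge1}\rho^j\big[h(N+j)+C-z\big].
\]
By (\ref{eq_rho}), $\rho^j\pi'(N)\le\pi'(N+j)$. Therefore
\[
0\le\lambda\pi'(N)G_z(N+1)\le\sum_{n>N}\pi'(n)\big[h(n)+C-z\big],
\]
and the right side is the tail of a convergent series.
\end{proof}

\begin{theorem}\label{thm_index}
An optimal policy exists. For a policy $d$, the following are
equivalent:
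\begin{enumerate}
\item[(i)] $d$ is optimal;
\item[(ii)] $d$ is an index policy for $G^*$;
\item[(iii)] $d$ has finite cost and is an index policy for $G^d$.
\end{enumerate}
Every optimal policy has $G^d=G^*$, so its performance potential is
strictly increasing and strictly convex.
\end{theorem}
\begin{proof}
Existence was proved in Lemma~\ref{lem_exist}.

(ii)$\Rightarrow$(iii). By Lemma~\ref{lem_exist}, $\eta^d=\eta^*$. Thus
(\ref{eq_rec}) says that $G^*$ solves (\ref{eq_poisson}), and $G^d=G^*$.

(iii)$\Rightarrow$(i). Here (\ref{eq_poisson}) says that $G^d=G_z$ with
$z=\eta^d$. By Lemma~\ref{lem_diff}, no policy costs less than $z$.

(i)$\Rightarrow$(ii). Compare $d$ with an index policy for $G^*$ by
Lemma~\ref{lem_diff}. This gives $\delta^d_{\eta^*}(n)=0$ for all
$n\ge\ell$, where $\ell$ is the last state at which $d$ uses no server.
If $\ell\ge1$, then
$\delta^d_{\eta^*}(\ell)=\phi_\ell(G^*(\ell))>0$ by
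Theorem~\ref{thm_mono}. Hence $\ell=0$, and (ii) holds.

The claim about the potential follows from $G^d=G^*$ and
Theorem~\ref{thm_mono}.
\end{proof}

If ties in the index rule are resolved one whole group at a time, then
at most one group is partly on at each state. This is the \emph{quasi
bang-bang} form of \cite{Xia18}. The total number of working servers is
monotone however the ties are resolved.

\begin{corollary}\label{cor_total}
Under every optimal policy $d$, the number $\|d(n)\|_1$ of working
servers is nondecreasing in $n$, and it equals $\sum_kM_k$ for all large
$n$.
\end{corollary}
\begin{proof}
For $n\ge1$, the index rule and $G^*(n)<G^*(n+1)$ give
\[
\|d(n)\|_1\le n\wedge\sum_{k:\,c_k/\mu_k\le G^*(n)}M_k
\le(n+1)\wedge\sum_{k:\,c_k/\mu_k<G^*(n+1)}M_k\le\|d(n+1)\|_1 .
\]
Also $\|d(0)\|_1=0$. The last claim is part of Lemma~\ref{lem_exist}.
\end{proof}

\noindent\textbf{Remark 1.} Convexity was used only once, to obtain
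$u(n+1)\le0$ in the proof of Theorem~\ref{thm_mono}. If $n+1$ exceeds
the number of servers, this inequality is automatic, since $a_{n+1}=0$.
All our results therefore hold if $h$ is nondecreasing, unbounded, and
convex only on $\{0,1,\dots,\sum_kM_k\}$.

\section{The $c/\mu$-Rule}\label{sec_rule}
In general, the order of the indices changes with the state. The
following condition from \cite{Xia18} fixes the order of the negative
ones.

\begin{assumption}[Scale economies]\label{ass2}
The groups are numbered so that
$c_1/\mu_1\le\dots\le c_K/\mu_K$ and $\mu_1\ge\dots\ge\mu_K$.
\end{assumption}

Define the thresholds
\[
\theta_k:=\min\{n\ge1:\ G^*(n)>c_k/\mu_k\},\qquad k=1,\dots,K,
\]
and the multi-threshold policy
\begin{equation}\label{eq_rule}
d^*(n,k):=
\begin{cases}
M_k\wedge\big(n-\sum_{l<k}M_l\big)^+, & n\ge\theta_k,\\
0, & n<\theta_k.
\end{cases}
\end{equation}
This policy fills the groups in the order of $c/\mu$, and uses a group
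only when its threshold has been reached.

\begin{theorem}[The $c/\mu$-rule]\label{thm_rule}
Under Assumptions~\ref{ass1} and \ref{ass2}, the following hold.
\begin{enumerate}
\item[(a)] $1=\theta_1\le\theta_2\le\dots\le\theta_K<\infty$. For
$n\ge1$, we have $G^*(n)>c_k/\mu_k$ if and only if $n\ge\theta_k$.
\item[(b)] The policy $d^*$ is optimal, and $d^*(n,k)$ is nondecreasing
in $n$ for every $k$.
\item[(c)] A policy $d$ is optimal if and only if $d(n,k)=d^*(n,k)$ for
all $n\ge1$ and $k$ with $G^*(n)\ne c_k/\mu_k$. This exempts at most one
state for each group.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) and the last sentence of (c) follow from Theorem~\ref{thm_mono}
and $G^*(n)\to\infty$. The monotonicity in (b) is clear from
(\ref{eq_rule}).

Fix $n\ge1$ and put $x=G^*(n)$. By (a), the groups of negative index are
those with $\theta_k\le n$, say $k=1,\dots,p$. For these groups,
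\[
\mu_kx-c_k=\mu_k\,(x-c_k/\mu_k)
\]
is a product of two positive factors, each nonincreasing in $k$. The
product is strictly decreasing in $k$, because the pairs $(\mu_k,c_k)$
are distinct. The index rule therefore fills groups $1,\dots,p$ in this
order, exactly as in (\ref{eq_rule}), and keeps the groups of positive
index off. Its only freedom is in the groups with $c_k/\mu_k=x$. Now the
optimality of $d^*$ follows from Lemma~\ref{lem_exist}, and (c) follows
from Theorem~\ref{thm_index}.
\end{proof}

\noindent\textbf{Remark 2.} By (a), the first line of (\ref{eq_rule})
equals $M_k\wedge(n-\sum_{l<k}d^*(n,l))$, which is the form used in
\cite{Xia18}. Thus Theorem~\ref{thm_rule} gives Theorems 7--10 of that
paper, and Section~\ref{sec_structure} gives its Theorems 2--6. The
necessary conditions in its Theorems 3 and 7 make no exception for ties.
Example~1 shows that the exception is needed.

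\section{Numerical Examples}\label{sec_examples}
The proofs do not depend on this section. In both examples,
$\lambda=1$, $K=2$, $M_1=M_2=1$, $\bm\mu=(2,1)^T$, and
$\bm c=(16,21)^T$, so Assumption~\ref{ass2} holds. The holding cost is
$h(0)=0$ and $h(n)=8n+b$ for $n\ge1$. The policy $d$ with thresholds
$(1,2)$ has
\[
\pi(0)=\tfrac47,\qquad \pi(n)=\tfrac27\,3^{1-n}\quad(n\ge1),\qquad
\eta^d=15+\tfrac37\,b .
\]

\subsection{Example 1: A tie}
Let $b=0$. Recursion (\ref{eq_rec}) with $z=15$ gives $G_z(1)=15$ and
$G_z(n)=4n+13$ for $n\ge2$. The policy $d$ is an index policy for this
sequence, so $\eta^*=15$ by Lemma~\ref{lem_diff}. Since
$G^*(2)=21=c_2/\mu_2$, the second server may be on or off at state $2$.
Both threshold vectors $(1,2)$ and $(1,3)$ are optimal.

\subsection{Example 2: The role of convexity}
Let $b=49$, so that $h$ is increasing but not convex on $\{0,1,2\}$.
With $z=36$, the recursion gives $G_z(1)=36$ and $G_z(n)=4n+27$ for
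$n\ge2$. Again $d$ is an index policy. Lemma~\ref{lem_diff} does not use
convexity, so $\eta^*=36$. Here $G^*(1)=36>35=G^*(2)$, and the
conclusion of Theorem~\ref{thm_mono} fails.

\section{Conclusion}\label{sec_conclusion}
The optimal control of a group-server queue can be read from recursion
(\ref{eq_rec}). Summing it against a stationary distribution proves that
the index policy is optimal. Taking its differences proves that the
value of a service completion increases with the queue length. Under
scale economies, the factorization $\mu x-c=\mu(x-c/\mu)$ turns these
two facts into the multi-threshold $c/\mu$-rule. The argument relies on
the birth-death structure. It does not address setup or migration costs,
for which the state must also record which servers are on.

\end{document}
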